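\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Convexity Argument for Johnson-Lindenstrauss Embeddings\\
of High-Dimensional Polygonal Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meintrup, Munteanu and Rohde showed that any map which preserves the distances
among the vertices of polygonal curves within $1\pm\eps$ also preserves their
squared Fr\'echet distances within $(1\pm\eps)^2$, up to an additive
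$2\eps\alpha^2$, where $\alpha$ is the length of the longest edge. We prove this
theorem in a few lines, with the same constants and for arbitrary, possibly
nonlinear maps. The only tool is that a convex function on an interval is largest
at an endpoint. One further use of this fact lowers the additive term to
$\eps\alpha^2$, which we show to be optimal.
\end{abstract}

\section{Introduction}

A time-series recorded by $d$ sensors becomes a polygonal curve in $\R^d$ once
successive readings are joined by line segments. Such curves are commonly compared
by their Fr\'echet distance $d_F$, at a cost that grows with $d$. For $n$ curves
with $m$ vertices each, the lemma of \citet{JL84} moves the vertices into
$O(\eps^{-2}\log(nm))$ dimensions and changes their distances by factors of at most
$1\pm\eps$. The Fr\'echet distance, however, also depends on points in the interior
of edges, about which this guarantee says nothing directly. The main theorem of
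\citet[Theorem~8]{MMR19} closes this gap. If $F$ denotes mapping the vertices and
joining their images, and $\alpha$ is the longest edge length of $\tau$ and
$\sigma$, then
\[
(1-\eps)^2d_F^2(\tau,\sigma)-2\eps\alpha^2
\;\le\; d_F^2(F(\tau),F(\sigma))
\;\le\;(1+\eps)^2d_F^2(\tau,\sigma)+2\eps\alpha^2 .
\]

Their proof starts from an exact formula for the distance between two points on two
segments, in terms of the six distances among the endpoints. They derive it by a
nine-step calculation and then bound each term according to its sign. Finally, they
pass to $d_F$ along sequences of reparameterizations and of maximizing instants.

We show that no such formula is needed. The pairs of points on two segments form a
unit square. The amount by which a pair violates the multiplicative bound is a
quadratic polynomial on this square, and by hypothesis it is non-positive at the
corners. We read off its two pure quadratic coefficients and ignore all others.
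Adding one parabola per segment, of height at most $\eps\alpha^2$, makes the
polynomial convex in each variable, so that its maximum lies at a corner. The two
heights add up to the term $2\eps\alpha^2$.

\medskip\noindent\textbf{Our contributions} The first item is the purpose of this
paper. The others are by-products and play no role in its proof.

$1)$ We give a short, self-contained proof of the theorem above, which treats both
inequalities at once and uses neither a distance identity nor a limit
(Lemma~\ref{lem:segments} and Theorem~\ref{thm:main}).

$2)$ We halve the additive term and show that the result cannot be improved
(Theorem~\ref{thm:sharp} and Proposition~\ref{prop:tight}).

$3)$ We deduce the known purely multiplicative bound for random linear maps from
the same lemma, without appealing to a subspace embedding theorem
(Corollary~\ref{cor:linear}).

\subsection{Related work}

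\textbf{Random projections under the Fr\'echet distance}
After \citet{MMR19}, \citet{PR23} removed the additive term for linear maps that
also preserve a set of auxiliary points, using Fr\'echet distance predicates. The
shortest proof of a multiplicative bound that we know is due to
\citet[Proposition~4]{ELM26}, who note that the idea appears informally in the
journal version of \citet{PR23}. They invoke a sparse subspace embedding theorem,
which rests on nets, chaining and a union bound, cf.~\citet{Woodruff14}, to preserve
all linear combinations of four vertices. Both works obtain a stronger conclusion
from a stronger hypothesis on the map. They do not imply Theorem~\ref{thm:main},
which covers every map that preserves the vertex distances: by
Proposition~\ref{prop:tight}, such a map can stretch $d_F$ by an unbounded factor.
Like \citeauthor{MMR19} and \citeauthor{ELM26}, we first bound the distances between
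points and then pass to $d_F$. Our second step is their argument, condensed to the
monotonicity of $\inf\max$. The essential difference lies in the first step.

\medskip\noindent\textbf{Embeddings of convex and affine hulls}
\citet{Sheehy14} and \citet{ABDL21} control convex combinations of embedded points.
The latter use the variance identity, whose two-point case is Stewart's theorem.
Applying it twice would shorten the derivation of the six-term formula, whereas we
dispense with the formula. \citet{Magen02} preserves distances to affine hulls by
adding auxiliary points to the input. Corollary~\ref{cor:linear} borrows this idea
from him and from \citet{PR23}.

\medskip\noindent\textbf{Convexity arguments}
The devices we use are classical. Adding a parabola to make a function convex gives
the textbook error bound for linear interpolation, and on boxes it is the basis of
the $\alpha$BB method in global optimization \citep{MF94}. Moving a fractional point
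to a corner along directions of convexity is familiar from pipage rounding
\citep{AS04}. Proposition~\ref{prop:vertex} is a standard consequence of the
convexity of the free space within a cell \citep{AG95}.

\section{Distortion Bounds for Polygonal Curves}
\label{sec:main}

We first fix the notation. The proofs are collected in Appendix~\ref{sec:proofs},
where the first two make up the entire proof of the main theorem. Throughout,
$\eps\in(0,1)$ and $\norm{\cdot}$ is the Euclidean norm.

\begin{definition}[polygonal curve]
A polygonal curve is a map $\tau\colon[0,1]\to\R^d$ together with instants
$0=t_1<\dots<t_m=1$ such that $\tau$ is affine on each $[t_i,t_{i+1}]$. The points
$\tau(t_i)$ are its vertices, and the segments between consecutive vertices are its
edges. We write $\alpha(\tau,\sigma)$ for the largest length of an edge of $\tau$ or
$\sigma$.
\end{definition}

Consecutive vertices may be collinear, which only enlarges the class of curves.

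\begin{definition}[Fr\'echet distance]
With $\cH$ the set of increasing continuous bijections of $[0,1]$, we set
$d_F(\tau,\sigma):=\inf_{h\in\cH}\max_{t\in[0,1]}\norm{\tau(t)-\sigma(h(t))}$.
\end{definition}

Any map on points, linear or not, acts on curves through their vertices.

\begin{definition}[$(1\pm\eps)$-embedding]
A map $f\colon\R^d\to\R^{d'}$ is a $(1\pm\eps)$-embedding for $P\subset\R^d$ if
\[
(1-\eps)\norm{p-q}\le\norm{f(p)-f(q)}\le(1+\eps)\norm{p-q}
\qquad\text{for all }p,q\in P.
\]
For a polygonal curve $\tau$ with vertices $v_1,\dots,v_m$, we let $F(\tau)$ be the
polygonal curve with the same instants and with vertices $f(v_1),\dots,f(v_m)$.
\end{definition}

The following inequality for two segments is the one that
\citet[Lemma~7]{MMR19} extract from their formula. We prove it from scratch by the
corner argument described in the introduction.

\begin{lemma}
\label{lem:segments}
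Let $f$ be a $(1\pm\eps)$-embedding for points $p_0,p_1,q_0,q_1$, not necessarily
distinct, and let $a:=\norm{p_1-p_0}$ and $b:=\norm{q_1-q_0}$. For
$\lambda,\mu\in[0,1]$ put
\begin{align*}
p&:=p_0+\lambda(p_1-p_0), & p'&:=f(p_0)+\lambda\bigl(f(p_1)-f(p_0)\bigr),\\
q&:=q_0+\mu(q_1-q_0),     & q'&:=f(q_0)+\mu\bigl(f(q_1)-f(q_0)\bigr).
\end{align*}
Then
\[
(1-\eps)^2\norm{p-q}^2-\eps(a^2+b^2)\le\norm{p'-q'}^2
\le(1+\eps)^2\norm{p-q}^2+\eps(a^2+b^2).
\]
\end{lemma}

A bound that holds for all pairs of points survives taking a maximum and an infimum.
This gives the main theorem.

\begin{theorem}[{\citealp[Theorem~8]{MMR19}}]
\label{thm:main}
Let $T$ be a set of polygonal curves and let $f$ be a $(1\pm\eps)$-embedding for the
set of all their vertices. Then for all $\tau,\sigma\in T$,
\[
(1-\eps)^2d_F^2(\tau,\sigma)-2\eps\alpha^2(\tau,\sigma)
\le d_F^2(F(\tau),F(\sigma))
\le(1+\eps)^2d_F^2(\tau,\sigma)+2\eps\alpha^2(\tau,\sigma).
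\]
In particular, if a random $f$ is such an embedding with probability at least
$\rho$, then all these bounds hold simultaneously with probability at least $\rho$.
\end{theorem}

Taking square roots gives the form in which the theorem was first stated, the lower
bound being void when its radicand is negative.

\section{Tight and Multiplicative Bounds under the Fr\'echet Distance}
\label{sec:tight}

Theorem~\ref{thm:main} pays $\eps\alpha^2$ for each of two points that may lie inside
an edge. It is enough to pay for one, because the Fr\'echet distance is decided at
moments when at least one curve is at a vertex.

\begin{proposition}
\label{prop:vertex}
For polygonal curves $\tau,\sigma$ and $h\in\cH$, let $B(h)$ be the set of all $t$
such that $t$ is an instant of $\tau$ or $h(t)$ is an instant of $\sigma$. Then
$d_F(\tau,\sigma)=\inf_{h\in\cH}\max_{t\in B(h)}\norm{\tau(t)-\sigma(h(t))}$.
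\end{proposition}

Since a vertex is a segment of length zero, Lemma~\ref{lem:segments} now gives a
better constant.

\begin{theorem}
\label{thm:sharp}
Both bounds of Theorem~\ref{thm:main} hold with $\eps\alpha^2(\tau,\sigma)$ in place
of $2\eps\alpha^2(\tau,\sigma)$.
\end{theorem}

\citet{MMR19} argued heuristically that an additive term is needed, by comparing a
segment with a curve of two edges. A planar version of their example confirms this
for worst-case embeddings, even linear ones, and meets Theorem~\ref{thm:sharp}
exactly.

\begin{proposition}
\label{prop:tight}
For every $r\in(0,\sqrt3\,]$ there are curves $\tau,\sigma$ in $\R^2$ with
$d_F(\tau,\sigma)=r$ and $\alpha(\tau,\sigma)=2$, and a linear
$(1\pm\eps)$-embedding for their vertices that attains the upper bound of
Theorem~\ref{thm:sharp}. Another one attains the lower bound whenever that bound is
non-negative.
\end{proposition}

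For $r\to0$ the upper bound stays above $4\eps$, so the hypothesis of
Theorem~\ref{thm:main} implies no multiplicative guarantee. A linear map that also
preserves suitable auxiliary points does give one. To see this, we apply
Lemma~\ref{lem:segments} to the sides and the center of a square, where the additive
error is comparable to the squared distances themselves.

\begin{corollary}[{cf.~\citealp{PR23,ELM26}}]
\label{cor:linear}
Let $T$ be a set of polygonal curves in $\R^d$, $d\ge2$, with $N$ vertices in total.
There is a set $X$ of at most $4N^2+1$ points such that every linear
$(1\pm\eps/6)$-embedding $f$ for $X$ satisfies
\[
(1-\eps)\,d_F(\tau,\sigma)\le d_F(F(\tau),F(\sigma))\le(1+\eps)\,d_F(\tau,\sigma)
\qquad\text{for all }\tau,\sigma\in T.
\]
\end{corollary}

For any finite $X$ and $\delta\in(0,1)$, a $d'\times d$ matrix with independent
$\mathcal N(0,1/d')$ entries is a $(1\pm\eps/6)$-embedding for $X$ with probability
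at least $1-\delta$, for a suitable $d'\in O(\eps^{-2}\log(|X|/\delta))$
\citep{JL84,IM98}. The corollary thus recovers the known target dimension
$O(\eps^{-2}\log(N/\delta))$.

\appendix
\section{Deferred proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:segments}]
Let $E(\lambda,\mu)$ be either of the two polynomials
\[
\norm{p'-q'}^2-(1+\eps)^2\norm{p-q}^2,
\qquad
(1-\eps)^2\norm{p-q}^2-\norm{p'-q'}^2 .
\]
It has degree at most two, and by hypothesis $E\le0$ at the four corners of
$[0,1]^2$. With $a':=\norm{f(p_1)-f(p_0)}$, its coefficient of $\lambda^2$ is
$a'^2-(1+\eps)^2a^2$ or $(1-\eps)^2a^2-a'^2$. Both are at least $-4\eps a^2$,
because $(1-\eps)a\le a'\le(1+\eps)a$. Likewise, the coefficient of $\mu^2$ is at
least $-4\eps b^2$. Hence
\[
G(\lambda,\mu):=E(\lambda,\mu)+\eps a^2(2\lambda-1)^2+\eps b^2(2\mu-1)^2
\]
is convex in each variable when the other is fixed. We can therefore move first
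$\lambda$ and then $\mu$ into $\{0,1\}$ without decreasing $G$, and so
\[
E(\lambda,\mu)\le G(\lambda,\mu)\le\max_{\{0,1\}^2}G\le\eps(a^2+b^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha:=\alpha(\tau,\sigma)$, $h\in\cH$ and $t\in[0,1]$. Apply
Lemma~\ref{lem:segments} to the edges on which $p=\tau(t)$ and $q=\sigma(h(t))$ are
being traversed. Since $F$ keeps the instants, $p'=F(\tau)(t)$ and
$q'=F(\sigma)(h(t))$. Since $a,b\le\alpha$,
\[
(1-\eps)^2\norm{p-q}^2-2\eps\alpha^2\le\norm{p'-q'}^2
\le(1+\eps)^2\norm{p-q}^2+2\eps\alpha^2 .
\]
Now apply $\inf_{h}\max_{t}$ to all three expressions. This preserves the
inequalities, and it commutes with squaring non-negative numbers, multiplying by a
positive constant and adding a constant. The claim follows.
\end{proof}

This completes the proof of the main theorem. The remaining proofs belong to
Section~\ref{sec:tight}.

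\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
The inequality ``$\ge$'' holds because $B(h)\subset[0,1]$. For the converse, fix
$h\in\cH$. The set $B(h)$ is finite and contains $0$ and $1$. Let $g\in\cH$ agree
with $h$ on $B(h)$ and be affine between any two consecutive elements $s<s'$ of
$B(h)$. The interval $(s,s')$ contains no instant of $\tau$, and its image
$(h(s),h(s'))$ under $g$ contains no instant of $\sigma$. Thus $\tau-\sigma\circ g$
is affine on $[s,s']$, so its norm is convex there and is largest at $s$ or $s'$.
Consequently,
\[
d_F(\tau,\sigma)\le\max_{t\in[0,1]}\norm{\tau(t)-\sigma(g(t))}
=\max_{t\in B(h)}\norm{\tau(t)-\sigma(h(t))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The set $B(h)$ depends only on $h$ and the instants, so it is the same for
$\tau,\sigma$ as for $F(\tau),F(\sigma)$. By Proposition~\ref{prop:vertex}, we may
restrict $t$ to $B(h)$ in the proof of Theorem~\ref{thm:main}. Then one of $p,q$ is a
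vertex $v$, and the corresponding point $p'$ or $q'$ is $f(v)$. We take $v$ as both
endpoints of its segment in Lemma~\ref{lem:segments}. This makes $a=0$ or $b=0$, and
hence $a^2+b^2\le\alpha^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For $w>0$ and $u\ge0$, the segment from $(-w,0)$ to $(w,0)$ and the curve with
vertices $(-w,0),(0,u),(w,0)$ have Fr\'echet distance $u$. Indeed, $(0,u)$ is at
distance $u$ from the segment, and matching points with equal first coordinates
never exceeds $u$. Let $\tau,\sigma$ be these curves for $w=1$ and $u=r$. Then
$\alpha(\tau,\sigma)=2$, because $1+r^2\le4$. For either sign, provided the radicand
is non-negative, set
\[
r_\pm:=\sqrt{(1\pm\eps)^2r^2\pm4\eps},
\qquad
f_\pm(x,y):=\bigl((1\mp\eps)x,\;r_\pm y/r\bigr).
\]
There are three distinct vertices. The map $f_\pm$ scales the base of their triangle
by $1\mp\eps$. It scales the other two sides by $1\pm\eps$, since
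$(1\mp\eps)^2+r_\pm^2=(1\pm\eps)^2(1+r^2)$. So both maps are embeddings as required.
The image curves have the above shape with $w=1\mp\eps$ and $u=r_\pm$, whence
\[
d_F^2(F(\tau),F(\sigma))=r_\pm^2
=(1\pm\eps)^2d_F^2(\tau,\sigma)\pm\eps\alpha^2(\tau,\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For each vertex $v$ and each edge, with endpoints $u_0,u_1$, choose a two-dimensional
linear subspace $L$ containing $u_0-v$ and $u_1-v$. Choose an orthonormal basis $x,y$
of $L$ and put $0,\pm x,\pm y$ into $X$. Then $|X|\le4N^2+1$.

Let $\eta:=\eps/6$, and let $z$ lie on a side of the square with corners
$\pm x,\pm y$, so that $\norm{z}^2\ge1/2$. Apply Lemma~\ref{lem:segments}, with $\eta$
in place of $\eps$, to this side and to $q_0=q_1=0$. By linearity $p'-q'=f(z)$, and
the additive term is $2\eta\le4\eta\norm{z}^2$. Hence
\[
(1-\eps)^2\le(1-\eta)^2-4\eta\le\frac{\norm{f(z)}^2}{\norm{z}^2}
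\le(1+\eta)^2+4\eta\le(1+\eps)^2 .
\]
By scaling, $(1-\eps)\norm{z}\le\norm{f(z)}\le(1+\eps)\norm{z}$ for all $z\in L$, and
in particular for $z=u-v$ with $u$ on the edge. So $f$ preserves, within $1\pm\eps$,
the distance from every vertex to every point of every curve. Since
$F(\tau)=f\circ\tau$ for linear $f$, the claim follows by applying
Proposition~\ref{prop:vertex} to $\tau,\sigma$ and to $F(\tau),F(\sigma)$.
\end{proof}

\end{document}
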